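# Near-Optimal Cascaded Coded Distributed Computing: A Logarithmic Law for the Numbers of Files and Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascaded coded distributed computing (CDC), each of $N$ files is mapped by $r$ of $K$ workers, and each of $Q$ output functions is computed by $s$ workers. The optimal load of a balanced system is within $r/K$ of $s/(r+s-1)$. We ask how large $N$ and $Q$ must be to come within $\varepsilon$ of this value. We assume that $r\ge2$, that $r/s$ is bounded above and below, that $r+s\le K^{1-\gamma}$ for a fixed $\gamma>0$, and that $\varepsilon$ is small but at least $((r+s)/K)^{1-\gamma}$.

We construct a linear scheme with $N,Q\le K^{O(\log(1/\varepsilon))}$. We then prove that every scheme, linear or not, needs $N,Q\ge K^{\Omega(\log(1/\varepsilon))}$, unless $(r-1)/(r+s-1)$ is within $\varepsilon^{1-\gamma}$ of a fraction with denominator at most $\ln(1/\varepsilon)$. Near such fractions, denominators replace the logarithm in both bounds.

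For $r=s$, this shows that the barrier $K\approx r^2$ faced by design-based schemes applies to all schemes. Projective planes match the load of Li *et al.* with $N=Q=K$. Once $K\ge r^{2+\gamma}$, matching that load requires $N,Q\ge K^{\Omega(\min\{r,\log K\})}$.

## I. Introduction

A MapReduce job often spends much of its time moving intermediate values between workers. Li *et al.* [2] showed that repeated Map computations allow this traffic to be coded. In their cascaded model, every file is mapped $r$ times and every output function is computed $s$ times. When $K$ is large compared with $r$, their communication load is close to

$$L_0=\frac{s}{r+s-1},$$

and no balanced scheme does substantially better. Their scheme uses $\binom Kr$ files and $\binom Ks$ functions, and much subsequent work has tried to lower these two numbers.

### A. Research Motivation

Cheng, Wu, Li and Wu [1] obtained load $(N-1)/(2N)$ with $N=Q\le K$ from any $t$-design. This requires $r=s$. It also requires $K\le r^2-r+1$, because every two files share a worker and Fisher's inequality gives $N\le K$.

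Other constructions have different costs. The hypercube scheme [3] has an exponent growing with $r$. The schemes from placement delivery arrays [4] give up a constant factor in load when $r$ and $s$ are comparable. The schemes in [5] require $r=s$ or $r+s=K$. Zhang, Wu, Cheng and Wu [6] group the workers into equal clusters, but require $s\mid(r-1)$. Table I lists the schemes closest to this work.

**Table I. Cascaded CDC schemes**

| Scheme | Conditions | $N$ | $Q$ | Load |
|---|---|---|---|---|
| [2] | none | $\binom Kr$ | $\binom Ks$ | $\le L_0$ |
| [3] | $r=s$, $r$ divides $K$ | $(K/r)^r$ | $(K/r)^r$ | $\le L_0$ |
| [1] | $r=s$, a $t$-design exists | $\le K$ | $N$ | $\frac{N-1}{2N}$ |
| [6] | $s$ divides $K$ and $r-1$ | $(r+s-1)\binom{K/s}{(r-1)/s+1}$ | $K/s$ | $L_0(1-\frac{r-1}K)$ |
| Theorem 1 | (2) and (3) | $K^{O(\ln(1/\varepsilon))}$ | $K^{O(\ln(1/\varepsilon))}$ | $\le L_0+\varepsilon$ |

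These results leave two questions open. How few files and functions suffice for general $r$ and $s$? Do the arithmetic conditions and the bound $K\lesssim r^2$ belong to the constructions, or to the problem?

Lower bounds on file numbers are known within the placement delivery array framework [8]. The converses in [2], [3], [6], [7] allow general delivery, but they bound only the load.

### B. Contribution and Organization

Under the parameter conditions (2) and (3) below, we obtain the following results.

- We reach load $L_0+\varepsilon$ with an exponent that is logarithmic in $1/\varepsilon$. The scheme uses clusters of many different sizes. Rounding the ratio and using equal clusters typically gives an exponent of order $\varepsilon^{-1/2}$.
- We prove a converse for arbitrary placement, assignment and delivery. It applies to $N$ and to $Q$ separately. It matches the scheme up to a constant factor in the exponent, a factor $K^3$, and the replacement of $\varepsilon$ by $\varepsilon^{1\pm\gamma}$.
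- For $r=s$, we show that exponent $2$ in Fisher's bound is a true barrier. For example, if $r=s=\lfloor K^{0.49}\rfloor$, any scheme as good as that of [2] needs $K^{\Omega(\ln K)}$ files.

Section II gives the model, and Section III introduces the structure behind the scheme. Section IV states the results. Sections V and VI prove the two theorems, and Section VII concludes. Auxiliary proofs are in the appendices.

### C. Notations

- We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$.
- For a vector $\sigma$ indexed by a finite set, $\sigma(\mathcal F)=\sum_{\omega\in\mathcal F}\sigma_\omega$.
- Sums over $k\ne l$ run over ordered pairs.
- A number $\gamma\in(0,1/3]$ is fixed throughout. The positive constants $c,C,\varepsilon_0$, and those implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $\gamma$. They may change from line to line.

## II. Problem Formulation

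A $(K,r,s,N,Q)$ scheme, with $r\ge2$, has three phases.

- **Map phase.** File $n\in[N]$ is stored by a set $\mathcal D_n$ of $r$ workers. They compute the $T$-bit intermediate values $v_{q,n}$ for all $q\in[Q]$.
- **Shuffle phase.** Worker $k$ broadcasts an $l_k$-bit message $X_k$, which is an arbitrary function of the values it computed.
- **Reduce phase.** Function $q\in[Q]$ is assigned to a set $\mathcal A_q$ of $s$ workers. Each must recover $v_{q,1},\dots,v_{q,N}$ from the messages and its own values, whatever the intermediate values are.

All schemes are *balanced*: each worker stores $rN/K$ files and computes $sQ/K$ functions. The communication load is $L=\sum_kl_k/(NQT)$. Put

$$m=r+s,\qquad \mu=\frac mK,\qquad \kappa=\frac{r-1}{m-1}=1-L_0 .$$

**Lemma 1** ([2], [7]). Every scheme has $L\ge L_0(1-r/K)$. The scheme of [2] has load

$$L_{\rm LMYA}=\mathbb E\,\frac{s-Y}{m-1-Y}\le L_0, \tag{1}$$

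where $Y$ is the size of the intersection of a fixed $r$-subset and a uniformly random $s$-subset of $[K]$.

The lower bound is also derived in Section VI. By Lemma 1, $L_0$ is the optimal load up to an additive error $\mu$.

## III. Preliminary: Cluster Patterns

We will group workers into clusters, as in [6], [9]. The next definition records how many clusters of each size a file and a function use.

**Definition 1.** Let $a,b$ be positive integers and $p=a/(a+b)$. An *$(a,b)$-pattern* consists of positive integer weights $w_1,\dots,w_J$ and independent random vectors $\mathbf x,\mathbf y\in\mathbb Z_{\ge0}^J$. With $\mathbf t=\mathbf x+\mathbf y$, we require

$$\sum_jw_jx_j=a,\qquad\sum_jw_jy_j=b,\qquad \mathbb Et_j\ge1\quad(j\in[J]).$$

The *length* of the pattern is the largest possible value of $\sum_jt_j$. Its *defect* is $\mathbb E\,{\rm df}(\mathbf t)$, where

$${\rm df}(\mathbf t)=\sum_j\big|\mathbb E[x_j\mid\mathbf t]-pt_j\big|.$$

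Multiplying all weights by an integer $g$ gives a $(ga,gb)$-pattern with the same length and defect.

**Example 1.** The *trivial pattern* has $J=1$, $w_1=1$, $x_1=a$ and $y_1=b$. Its defect is zero and its length is $a+b$.

**Example 2.** Take $(a,b)=(2,3)$ and weights $1,2$. Tile cycles of lengths $2$ and $3$ uniformly at random, and count the tiles of each size. Then $\mathbf x$ is $(2,0)$ or $(0,1)$ with odds $1:2$, and $\mathbf y$ is $(3,0)$ or $(1,1)$ with odds $1:3$. We get $\mathbb E[\mathbf x\mid\mathbf t]=\frac25\mathbf t$ for $\mathbf t=(5,0)$ and for $\mathbf t=(3,1)$. Only the extreme value $\mathbf t=(1,2)$ contributes to the defect.

With suitable tile sizes, the defect of a cyclic tiling is exponentially small in the number of tiles. Appendix A proves the following.

**Lemma 2.** If $\gamma/2\le a/(a+b)\le1-\gamma/2$ and $0<\eta\le1/2$, there is an $(a,b)$-pattern of defect at most $\eta$ and length at most $C\ln((a+b)/\eta)$.

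## IV. Main Results

Let ${\rm den}(\varepsilon)$ be the least denominator of a fraction within distance $\varepsilon$ of $\kappa$. Define

$$\delta(\varepsilon)=\min\{{\rm den}(\varepsilon),\ \ln(1/\varepsilon)\}.$$

We use the following two conditions, where $\varepsilon_0$ is sufficiently small:

$$\gamma\le\kappa\le1-\gamma, \tag{2}$$

$$\mu^{1-\gamma}\le\varepsilon\le\varepsilon_0. \tag{3}$$

**Theorem 1** (Scheme). Under (2) and (3), there is a scheme with $L\le L_0+\varepsilon$ and

$$N,\ Q\ \le\ K^3\left(\frac K{r+s}\right)^{C\,\delta(\varepsilon^{1+\gamma})}.$$

It is linear over $\mathbb F_{2^T}$ and works for every $T\ge\log_2(NQ)$.

**Theorem 2** (Converse). Assume (2), let $\mu<\varepsilon\le1$, and consider any scheme with $L\le L_0+\varepsilon$.

1. If $\min\{N,Q\}\le(\varepsilon/\mu)^d$ for a positive integer $d$, then there are integers $u$ and $1\le v\le Cd$ with $|\kappa-u/v|\le C^d\varepsilon$.
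2. If (3) holds, then
$$N,\ Q\ \ge\ \left(\frac K{r+s}\right)^{c\,\delta(\varepsilon^{1-\gamma})}.$$

Both theorems are uniform, so $r$, $s$ and $\varepsilon$ may depend on $K$.

### A. The Logarithmic Law

**Corollary 1.** Assume (2), (3) and $r+s\le K^{1-\gamma}$. Suppose that no fraction with denominator at most $\ln(1/\varepsilon)$ is within $\varepsilon^{1-\gamma}$ of $\kappa$. Among schemes with $L\le L_0+\varepsilon$, the least $N$ and the least $Q$ are both

$$K^{\Theta(\ln(1/\varepsilon))},$$

and one scheme attains both orders.

Indeed, both values of $\delta$ are then $\Theta(\ln(1/\varepsilon))$, and $K^\gamma\le1/\mu\le K$. The excluded values of $\kappa$ form a set of measure $O(\varepsilon^{1-\gamma}\ln^2(1/\varepsilon))$.

### B. Comparison with Design-Based Schemes

When $r=s$, we have $\kappa=\frac12-\frac1{4r-2}$. A bounded exponent is therefore enough for accuracies somewhat coarser than $1/r$. Matching (1) requires accuracy about $r/K$, and these two scales cross at $K\approx r^2$. Appendix D turns this into the following statement.

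**Corollary 2.** Let $r=s\ge2$.

1. If $r-1$ is a prime power and $K=r^2-r+1$, the projective-plane scheme of [1] has $N=Q=K$ and $L\le L_{\rm LMYA}$.
2. If $K\ge\max\{r^{2+\gamma},C\}$, every scheme with $L\le L_{\rm LMYA}$ has $N,Q\ge K^{c\min\{r,\ln K\}}$.
3. In the range of part 2, some scheme has $L\le L_{\rm LMYA}+2\mu^{1-\gamma}$ and $N,Q\le K^{C\min\{r,\ln K\}}$.

## V. The Scheme for Theorem 1

### A. From Patterns to Schemes

**Lemma 3.** Assume (2), and let $\eta$ be sufficiently small. Suppose that an $(a,b)$-pattern has length $\ell$ and defect at most $\eta$, where

$$r-1\le a\le(1+\eta)(r-1),\qquad s\le b\le(1+\eta)s,\qquad \ell^2\mu\le\eta. \tag{4}$$

Then there is a linear scheme with $L\le L_0+O(\eta)$ and $N,Q\le K^3\mu^{-O(\ell)}$.

*Proof.* By (4), $p=\kappa+O(\eta)$. For each $j$, form

$$n_j=\left\lfloor\frac{K\,\mathbb Et_j}{a+b}\right\rfloor\ge(1-2\mu)\frac{K\,\mathbb Et_j}{a+b}$$

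clusters of type $j$, each containing $w_j$ workers. The clusters can be disjoint because $\sum_jn_jw_j\le K$. There are at most $2\ell/\mu$ clusters. Hence there are at most $\mu^{-2\ell}$ sets of at most $\ell$ clusters.

Sample $\mathbf x$ and $\mathbf y$. For each $j$, draw $t_j$ clusters of type $j$ independently and uniformly. Call the first $x_j$ of them *file draws* and the others *function draws*. Since $J\le\sum_j\mathbb Et_j\le\ell$, the probability that some cluster is drawn twice is at most

$$\sum_j\frac{\ell\,\mathbb Et_j}{n_j}=O(\ell^2\mu)=O(\eta). \tag{5}$$

Let $P(\mathfrak F)$ be the probability that the file draws are distinct and form the set $\mathfrak F$. Define $P'(\mathfrak G)$ in the same way for function draws. Put $R=K\lceil\mu^{-2\ell-1}\rceil$.

**Map phase.** For each $\mathfrak F$ with $P(\mathfrak F)>0$, arrange its $a$ workers in a cycle. For every position $i\in[a]$ and every worker $k$ outside these clusters, create $\lfloor RP(\mathfrak F)\rfloor$ files. Store them at the $r-1$ consecutive workers starting at position $i$, and at $k$. We call $k$ their *sender*.

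For each $\mathfrak G$, create $\lfloor RP'(\mathfrak G)\rfloor$ functions, and assign them to any $s$ of its $b$ workers. By (5) and the choice of $R$, the numbers of files and functions created are

$$N_0=(1-O(\eta))\,aKR,\qquad Q_0=(1-O(\eta))\,R .$$

**Shuffle phase.** Send uncoded all intermediate values for which $\mathfrak F\cap\mathfrak G\ne\emptyset$. By (5), there are $O(\eta)aKR^2$ of them.

Divide the other values into batches according to the sender $k$ and the set $\mathfrak S=\mathfrak F\cup\mathfrak G$. The sender knows its whole batch, and only workers in the clusters of $\mathfrak S$ can require values from it.

Let $P''(\mathfrak S)$ be the probability that all draws are distinct and form $\mathfrak S$. This event determines $\mathbf t$ and gives no further information about $\mathbf x$. Given this event, each type-$j$ cluster of $\mathfrak S$ is therefore a file draw with probability

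$$\mathbb E[x_j\mid\mathbf t]/t_j\ge p-{\rm df}(\mathbf t).$$

A worker in a file draw stores the file for a fraction $(r-1)/a\ge1-\eta$ of the positions $i$. Rounding down and excluding senders inside $\mathfrak F$ only remove values. Hence each worker of $\mathfrak S$ lacks at most

$$aR^2P''(\mathfrak S)\big(1-p+\eta+{\rm df}(\mathbf t)\big) \tag{6}$$

values of the batch.

Let $z$ be the largest number of values of the batch that such a worker lacks. The sender multiplies the batch by a Vandermonde matrix over $\mathbb F_{2^T}$ with $z$ rows and broadcasts the result. Summing (6) over $k$ and $\mathfrak S$ gives at most $aKR^2(1-p+2\eta)$ coded symbols.

**Reduce phase.** Any $z$ columns of the Vandermonde matrix are independent. Thus every worker of $\mathfrak S$ recovers the whole batch.

**Balancing.** The defect bound and $\mathbb Et_j\ge1$ give

$$\frac{\mathbb Ex_j}{n_j}\le(1+O(\eta))\frac aK,\qquad\frac{\mathbb Ey_j}{n_j}\le(1+O(\eta))\frac bK .$$

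A worker is the sender of at most $aR$ files. If it lies in a type-$j$ cluster, it stores at most $(r-1)KR\,\mathbb Ex_j/n_j$ other files and has at most $R\,\mathbb Ey_j/n_j$ functions. So every worker has at most $(1+O(\eta))rN_0/K$ files and $(1+O(\eta))sQ_0/K$ functions.

Choose a multiple $N=(1+O(\eta))N_0$ of $K$ such that no worker has more than $rN/K$ files and $N-N_0\ge rN/K$. Write a list in which each worker appears consecutively, once for each file that it lacks to reach $rN/K$. The list has length $r(N-N_0)$. Deal it cyclically to $N-N_0$ new files, so that each receives $r$ distinct workers.

Add functions in the same way, and send all new intermediate values uncoded. The scheme is now balanced. It has load at most $1-p+O(\eta)=L_0+O(\eta)$, and $N,Q\le K^3\mu^{-O(\ell)}$. ∎

### B. Choice of the Pattern

Put $\varepsilon_1=\varepsilon^{1+\gamma}$ and $\eta=\varepsilon^{1+\gamma/2}$. By (3), $\mu\le\varepsilon_1$. We choose integers $u,v$ with $|\kappa-u/v|\le\varepsilon_1$, together with a $(u,v-u)$-pattern.

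- If ${\rm den}(\varepsilon_1)\le\ln(1/\varepsilon_1)$, take a fraction with that denominator and use the trivial pattern.
- Otherwise, if $m-1\le\varepsilon_1^{-2}$, take $(u,v)=(r-1,m-1)$ and use Lemma 2.
- Otherwise, take $v=\lceil1/\varepsilon_1\rceil$, let $u$ be an integer nearest to $\kappa v$, and use Lemma 2.

In each case the defect is at most $\eta$, and the length is $\ell=O(\delta(\varepsilon_1))$. In particular, $\ell^2\mu\le\eta$ when $\varepsilon_0$ is small.

Multiply the weights by $g=\lceil\max\{(r-1)/u,\ s/(v-u)\}\rceil$. In the second case, and in the first case when $u/v=\kappa$, this gives exactly $(a,b)=(r-1,s)$.

In the remaining cases,

$$\frac{m-1}v\ge\frac1{\varepsilon_1\ln^2(1/\varepsilon_1)}.$$

For the first case, this follows from $1/(v(m-1))\le|\kappa-u/v|\le\varepsilon_1$. Both numbers inside the maximum equal $(1+O(\varepsilon_1))(m-1)/v$. Thus $a=gu$ and $b=g(v-u)$ exceed $r-1$ and $s$ by a relative amount $O(\varepsilon_1\ln^2(1/\varepsilon_1))$, which is at most $\eta$.

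So (4) holds. Lemma 3 gives load at most $L_0+O(\eta)\le L_0+\varepsilon$, and Theorem 1 follows. ∎

## VI. The Converse for Theorem 2

The proof finds cluster-like sets in an arbitrary scheme. Near-optimality forces each such set to lie on the file side with conditional probability close to $\kappa$. Counting zeros of generating functions then shows that $\kappa$ is close to a fraction.

### A. Exchange Systems

An *exchange system* consists of the following.

- Independent uniform $T$-bit symbols $V_\omega$, indexed by a finite set $\Omega$.
- Nonempty worker sets $\mathcal H_\omega\subseteq\mathcal S_\omega$ with $|\mathcal S_\omega|=m$. We put $\mathcal C_k=\{\omega:k\in\mathcal H_\omega\}$, $\mathcal E_{\mathcal I}=\{\omega:\mathcal I\subseteq\mathcal S_\omega\}$ and $\mathcal E_k=\mathcal E_{\{k\}}$.
- Messages $X=(X_k)$, where $X_k$ is a function of $V_{\mathcal C_k}$, and $V_{\mathcal E_k}$ is a function of $(X,V_{\mathcal C_k})$.

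Entropy is measured in units of $T$ bits. For $\mathcal F\subseteq\Omega$, define

$$\rho(\mathcal F)=H(V_{\mathcal F}\mid X),\qquad\sigma_\omega=\frac{|\mathcal H_\omega|-1}{m-1},\qquad\Gamma=\sigma(\Omega)-\rho(\Omega).$$

For $2\le j\le m$, also define

$$B_j=\binom mj^{-1}\sum_{|\mathcal I|=j}\Big[\sum_{k\in\mathcal I}\big(\sigma(\mathcal E_{\mathcal I})-|\mathcal C_k\cap\mathcal E_{\mathcal I}|\big)_++\sum_{\substack{k,l\in\mathcal I\\k\ne l}}\big(|\mathcal C_k\cap\mathcal C_l\cap\mathcal E_{\mathcal I}|-\sigma(\mathcal E_{\mathcal I})\big)_+\Big].$$

The first sum measures how often one worker holds too few of the symbols in $\mathcal E_{\mathcal I}$. The second measures how often two workers hold too many of them in common.

**Lemma 4.** Every exchange system has $\Gamma\ge0$. For $2\le j\le m$ and $0<\eta\le1/2$,

$$B_j\le32^j\left(\frac\Gamma\eta+\frac{\eta|\Omega|}{m-1}\right).$$

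The inequality $\Gamma\ge0$ is a case of the converse in [2], [7]. The bound on $B_j$ is the new part, and its constant does not grow with $m$. Appendix B proves both.

The next lemma is a quantitative form of the classical characterization of distributions by linear regression [15]. It is proved in Appendix C.

**Lemma 5.** Let $\xi,\zeta$ be independent, bounded, nonnegative integer random variables with $\mathbb E5^{\xi+\zeta}\le e^{4\lambda}$. Suppose that one of them is always at most $d$ and equals zero with probability less than $3^{-d}$. Put

$$\Delta=\sum_n\big|\mathbb E[(\xi-\kappa n)\mathbf 1\{\xi+\zeta=n\}]\big|.$$

Then $|u-\kappa v|\le e^{80\lambda}\Delta$ for some integers $u$ and $1\le v\le14\lambda$.

### B. Proof of Theorem 2

If $\min\{r,s\}<4d$, then $m-1<4d/\gamma$ by (2), and the fraction $\kappa$ itself proves part 1. So assume that $\theta=4d/\min\{r,s\}\le1$. Put $\lambda=\theta m$, so that $1\le\lambda\le8d/\gamma$.

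**Step 1: An exchange system.** Take the intermediate values independent and uniform, and let $\Omega=[Q]\times[N]$. For each $\omega=(q,n)$, create one new dummy worker for each member of $\mathcal A_q\cap\mathcal D_n$. A dummy holds only $V_\omega$ and sends nothing.

Let $\mathcal H_\omega$ consist of $\mathcal D_n$ and these dummies, and let $\mathcal S_\omega=\mathcal H_\omega\cup\mathcal A_q$. Then $|\mathcal S_\omega|=m$, and we have an exchange system.

Choose $\omega$ uniformly, and write $\mathcal A=\mathcal A_q$ and $\mathcal D=\mathcal D_n$. These two sets are independent. Balance gives $\mathbb E|\mathcal A\cap\mathcal D|=rs/K$, so

$$\sigma_\omega\ge\kappa,\qquad\mathbb E\sigma_\omega=\kappa+\frac{rs}{K(m-1)}\le\kappa+\mu. \tag{7}$$

Also $\rho(\Omega)=|\Omega|-H(X)\ge(1-L)|\Omega|$. Thus $\Gamma\ge0$ gives the lower bound in Lemma 1. Under the present hypothesis we get

$$\Gamma\le2\varepsilon|\Omega|. \tag{8}$$

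**Step 2: Few files give few components.** For $\mathcal Z\subseteq[K]$, let $\Pi(\mathcal Z)=\Pr[\mathcal Z\subseteq\mathcal A\cup\mathcal D]$. Balance gives $\Pi(\mathcal Z)\le\mu$ for nonempty $\mathcal Z$.

Call $\mathcal Z$ a *knot* if $|\mathcal Z|\ge2$ and

$$\Pi(\mathcal Z_1)\Pi(\mathcal Z_2)\le\varepsilon\,\Pi(\mathcal Z)$$

for every partition of $\mathcal Z$ into two nonempty parts. The *components* of a worker set are the connected components of the hypergraph formed by the knots it contains. Let $\nu(\mathcal Z)$ count the components of $\mathcal Z$ that have at least two elements.

Take a nonempty $\mathcal Z\subseteq\mathcal D_n$. Repeatedly split any piece that is neither a knot nor a singleton, using a partition that violates the inequality above. If this ends with $h$ pieces, then

$$1/N\le\Pi(\mathcal Z)\le\varepsilon^{-(h-1)}\mu^h\le(\mu/\varepsilon)^h .$$

Each piece lies within one component. Hence, if $N\le(\varepsilon/\mu)^d$, every subset of every $\mathcal D_n$ has at most $d$ components. The same holds for the sets $\mathcal A_q$ if $Q\le(\varepsilon/\mu)^d$.

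**Step 3: Sampling.** Form $\mathcal D'\subseteq\mathcal D$ and $\mathcal A'\subseteq\mathcal A$ by keeping each element with probability $\theta$, with all choices independent. Put

$$\xi=\nu(\mathcal D'),\qquad\zeta=\nu(\mathcal A').$$

These variables are independent.

Let $\mathcal I$ be the union of $\mathcal D'$ and $\mathcal A'$, after each member of $\mathcal A'\cap\mathcal D$ has been replaced in $\mathcal A'$ by its dummy. Then $\mathcal I$ contains each element of $\mathcal S_\omega$ independently with probability $\theta$. In particular, $\mathbb E5^{\xi+\zeta}\le\mathbb E5^{|\mathcal I|}\le e^{4\lambda}$.

Suppose that $N\le(\varepsilon/\mu)^d$. By Step 2 we have $\xi\le d$, and $\xi=0$ implies $|\mathcal D'|\le d$. Therefore

$$\Pr[\xi=0]\le2^d\,\mathbb E2^{-|\mathcal D'|}\le2^de^{-\theta r/2}\le(2e^{-2})^d<3^{-d}.$$

If instead $Q\le(\varepsilon/\mu)^d$, the same holds for $\zeta$. So Lemma 5 applies.

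Call the outcome *bad* if $\mathcal A'\cap\mathcal D\ne\emptyset$, or if some knot splits into nonempty parts $\mathcal Z_1\subseteq\mathcal D'$ and $\mathcal Z_2\subseteq\mathcal A'$. A specified split of a knot $\mathcal Z$ occurs with probability at most $\theta^{|\mathcal Z|}\varepsilon\Pi(\mathcal Z)$. Given that it occurs, the mean of $|\mathcal I|$ is at most $|\mathcal Z|+\lambda\le(1+\lambda)2^{|\mathcal Z|}$. Hence

$$\begin{aligned}\mathbb E[|\mathcal I|\mathbf 1_{\rm bad}]&\le(1+\lambda)\Big(\frac{\theta rs}K+\varepsilon\sum_{\mathcal Z}(4\theta)^{|\mathcal Z|}\Pi(\mathcal Z)\Big)\\&\le(1+\lambda)(\lambda\mu+\varepsilon e^{4\lambda})\le C^d\varepsilon.\end{aligned} \tag{9}$$

If the outcome is not bad, then $\mathcal I\cap\mathcal H_\omega=\mathcal D'$, and every component of $\mathcal I$ lies in $\mathcal D'$ or in $\mathcal A'$. In that case $\nu(\mathcal I)=\xi+\zeta$.

**Step 4: Bounding $\Delta$.** Choose signs $\chi(n)\in\{\pm1\}$ such that

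$$\Delta=\mathbb E\big[\chi(\xi+\zeta)\big(\xi-\kappa(\xi+\zeta)\big)\big]. \tag{10}$$

In each component $\mathcal B$ of $\mathcal I$ with at least two elements, let $k_{\mathcal B},l_{\mathcal B}$ be the two smallest workers. Define

$$\Xi=\begin{cases}\sum_{\mathcal B}\big(\mathbf 1\{k_{\mathcal B},l_{\mathcal B}\in\mathcal H_\omega\}-\kappa\big),&\chi(\nu(\mathcal I))=1,\\ \sum_{\mathcal B}\big(\kappa-\mathbf 1\{k_{\mathcal B}\in\mathcal H_\omega\}\big),&\chi(\nu(\mathcal I))=-1.\end{cases}$$

Unless the outcome is bad, $\Xi$ equals the variable averaged in (10). Both have absolute value at most $|\mathcal I|$. By (7), replacing $\kappa$ by $\sigma_\omega$ in $\Xi$ changes its mean by at most $\lambda\mu$.

Given $|\mathcal I|=j$, each pair $(\omega,\mathcal I)$ with $\omega\in\mathcal E_{\mathcal I}$ has probability $1/(|\Omega|\binom mj)$. The sign and the workers $k_{\mathcal B},l_{\mathcal B}$ depend only on $\mathcal I$. So the modified variable has conditional mean at most $B_j/|\Omega|$, and it vanishes for $j<2$.

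Apply Lemma 4 with $\eta=\frac12\min\{1,\sqrt{\varepsilon m}\}$. Together with (8), (9) and $\mathbb E32^{|\mathcal I|}\le e^{31\lambda}$, this gives

$$\Delta\le C^d\big(\varepsilon+\sqrt{\varepsilon/m}\big).$$

**Step 5: Conclusion.** Lemma 5 gives integers $u$ and $1\le v\le Cd$ such that $z=|u-\kappa v|$ satisfies

$$z\le C^d\big(\varepsilon+\sqrt{\varepsilon/m}\big).$$

The number $(m-1)z$ is an integer. So if $z>\varepsilon$, then $z>1/m$, and hence $z\le2C^d\sqrt{\varepsilon z}$. In every case $z\le4C^{2d}\varepsilon$. This proves part 1.

For part 2, write $\min\{N,Q\}=\mu^{-\alpha}$. Balance gives $N\ge K/r$ and $Q\ge K/s$, so $\alpha\ge1$. By (3), $\varepsilon/\mu\ge\mu^{-\gamma}$. Thus part 1 applies with $d=\lceil\alpha/\gamma\rceil\le2\alpha/\gamma$.

If $C^d\ge\varepsilon^{-\gamma}$, then $\alpha\ge c\ln(1/\varepsilon)$. Otherwise ${\rm den}(\varepsilon^{1-\gamma})\le Cd$. In both cases $\alpha\ge c\,\delta(\varepsilon^{1-\gamma})$. ∎

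## VII. Conclusion

For balanced systems satisfying (2) and (3), the file and function exponents needed for accuracy $\varepsilon$ are governed by the smaller of two numbers. One is $\ln(1/\varepsilon)$. The other is the least denominator of a fraction close to $(r-1)/(r+s-1)$. For $r=s$, this explains why small schemes can match the load of [2] at $K\approx r^2$ but cannot do so polynomially beyond that point.

Several questions remain. The constants in the two exponents differ, and unbounded ratios $r/s$ are not covered. The scheme uses MDS coding rather than one-shot binary delivery. It also approaches $L_{\rm LMYA}$ only to within $2\mu^{1-\gamma}$, and we do not know whether that gap can be removed with quasi-polynomially many files.

## Appendix A: Proof of Lemma 2

Put $J=\lceil C_1\ln((a+b)/\eta)\rceil$ and $h=C_2J$. Here $C_1\ge1$ is a large absolute constant, and $C_2$ is a large integer chosen last. Note that $(a+b)/\eta\le e^J$. If $a+b\le h$, use the trivial pattern. Otherwise put $W=\lfloor(a+b)/h\rfloor\ge1$.

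**Weights.** There are integers $w_1,\dots,w_J\in[W,3W]$ such that

$$\frac1J\sum_j\cos(w_j\vartheta)\le0.9\qquad\text{whenever }0.6\pi/W\le|\vartheta|\le\pi. \tag{11}$$

This is the usual random construction of a small-bias set [10]. For a uniform integer $w\in[W,3W]$ and such $\vartheta$,

$$|\mathbb Ee^{iw\vartheta}|\le\frac{\pi}{(2W+1)|\vartheta|}\le\frac56 .$$

Choose the weights independently. Apply Hoeffding's inequality with deviation $0.03$ on a grid of spacing $0.01/W$, which has $O(W)$ points. The left side of (11) is $3W$-Lipschitz, so (11) holds with positive probability.

**Generating functions.** We use the standard generating function for cyclic tilings [11]. For $\mathbf z=(z_1,\dots,z_J)$, let

$$\phi(u)=\frac1J\sum_jz_ju^{w_j},\qquad U_n=[u^n]\frac1{1-\phi(u)},\qquad F_n=n[u^n]\ln\frac1{1-\phi(u)} .$$

The polynomial $F_n(\mathbf z)$ has nonnegative coefficients, and each of its monomials $\mathbf z^{\mathbf x}$ satisfies $\sum_jw_jx_j=n$. Differentiation gives

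$$F_n=\frac1J\sum_lw_lz_lU_{n-w_l},\qquad z_j\partial_jF_n=\frac nJz_jU_{n-w_j}. \tag{12}$$

**At most one dominant zero.** Fix $\mathbf z$ with all $|z_j|=1$. Let $\Phi(\tau)=\phi(e^{\tau/W})$, and let $\varrho>0$ be a small absolute constant. Call $\tau$ *critical* if

$$0\le{\rm Re}\,\tau\le\varrho\quad\text{and}\quad|\Phi(\tau)-1|\le\varrho/10.$$

At a critical point, the numbers $z_je^{\tau w_j/W}$ have modulus at most $e^{3\varrho}$, and their mean is within $\varrho/10$ of $1$. Expanding the square gives

$$\frac1J\sum_j|z_je^{\tau w_j/W}-1|^2=O(\varrho). \tag{13}$$

Let $\tau,\tau'$ be critical. By periodicity, assume that $\vartheta={\rm Im}(\tau-\tau')/W$ lies in $[-\pi,\pi]$. By (13), the mean of $|e^{iw_j\vartheta}-1|^2$ is $O(\varrho)$, so (11) forces $|\vartheta|<0.6\pi/W$. Then $|w_j\vartheta|\le1.8\pi$, which gives $|e^{iw_j\vartheta}-1|\ge cW|\vartheta|$. Hence $|\tau-\tau'|=O(\sqrt\varrho)$.

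On the segment joining the two points, (13) gives $\Phi'=\frac1J\sum_jw_j/W+O(\sqrt\varrho)$. Its real part is at least $1/2$, so

$$|\tau-\tau'|\le2|\Phi(\tau)-\Phi(\tau')|\le2\varrho/5.$$

Since $|\phi(u)|<1$ for $|u|<1$, two facts follow.

- The function $1-\phi$ has at most one zero $u_0$ in $|u|\le e^{\varrho/W}$. Such a zero is simple, and $|u_0|\ge1$.
- On one of the circles $|u|=e^{\varrho/(2W)}$ and $|u|=e^{\varrho/W}$, we have $|1-\phi|>\varrho/10$ everywhere.

The residue theorem on that circle yields

$$U_n=A\,u_0^{-n}+O\big(e^{-\varrho n/(2W)}\big). \tag{14}$$

Here $A=1/(u_0\phi'(u_0))$ has modulus at most $2$. The first term is absent if the circle encloses no zero. For $n\ge\min\{a,b\}-3W$, the error is $O(e^{-ch})$.

**The pattern.** At $\mathbf z=\mathbf 1$ we have $u_0=1$ and $A=1/\bar w$, where $\bar w\le3e^J$ is the mean weight. For large $C_2$, (12) and (14) give $F_a(\mathbf 1),F_b(\mathbf 1)\in[1/2,2]$.

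Let $\mathbf x$ and $\mathbf y$ have probability generating functions $F_a/F_a(\mathbf 1)$ and $F_b/F_b(\mathbf 1)$. The length is at most $(a+b)/W\le2h$. Moreover,

$$\mathbb Et_j\ge\mathbb Ex_j\ge\frac a{4J\bar w}\ge\frac{\gamma C_2}{24}\ge1.$$

To bound the defect, put

$$\begin{aligned}\Psi_j&=b(z_j\partial_jF_a)F_b-aF_a(z_j\partial_jF_b)\\&=\frac{ab}{J^2}z_j\sum_lw_lz_l\big(U_{a-w_j}U_{b-w_l}-U_{a-w_l}U_{b-w_j}\big).\end{aligned}$$

The main terms from (14) cancel in every bracket. Thus $|\Psi_j|=O((a+b)^3e^{-ch})$ on the torus.

The coefficient of $\mathbf z^{\mathbf t_0}$ in $\Psi_j/((a+b)F_a(\mathbf 1)F_b(\mathbf 1))$ equals $\mathbb E[(x_j-pt_j)\mathbf 1\{\mathbf t=\mathbf t_0\}]$. There are at most $\binom{2h+J}J\le(e(2C_2+1))^J$ monomials. By Parseval's identity and Cauchy–Schwarz, the defect is at most

$$J\,(e(2C_2+1))^{J/2}\cdot O\big(e^{2J-cC_2J}\big).$$

For large $C_2$, this is at most $e^{-J}\le\eta$. ∎

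## Appendix B: Proof of Lemma 4

Write $\iota(\mathcal F)=I(V_{\mathcal F};X)=|\mathcal F|-\rho(\mathcal F)$. We use two standard results.

- **Shearer's inequality** [12]. If subsets $\mathcal F_i\subseteq\mathcal F$ cover each element of $\mathcal F$ exactly $t$ times, then $\sum_i\rho(\mathcal F_i)\ge t\rho(\mathcal F)$. Equivalently, $\sum_i\iota(\mathcal F_i)\le t\,\iota(\mathcal F)$.
- **Edmonds' formula** [13]. Let $\rho$ be monotone and submodular with $\rho(\emptyset)=0$, and let $\sigma\ge0$. Among vectors $0\le\beta\le\sigma$ with $\beta(\mathcal F)\le\rho(\mathcal F)$ for all $\mathcal F$, the maximum of $\beta(\Omega)$ is $\min_{\mathcal F}[\rho(\Omega\setminus\mathcal F)+\sigma(\mathcal F)]$.

Fixing the symbols outside a set $\mathcal F$ leaves an exchange system on $\mathcal F$. Averaging over the fixed values replaces its entropies by conditional entropies.

### A. The Basic Inequality

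Decodability gives $\rho(\mathcal E_k)=\rho(\mathcal C_k)$. The encoding condition gives $\sum_k\iota(\mathcal C_k)\ge\sum_kH(X_k)\ge H(X)$. Therefore

$$m\rho(\Omega)\le\sum_k\rho(\mathcal E_k)\le\sum_k|\mathcal C_k|-H(X)=(m-1)\sigma(\Omega)+\rho(\Omega). \tag{15}$$

This proves $\Gamma\ge0$.

Applied to the subsystem on $\mathcal F$, it gives $\rho(\Omega)-\rho(\Omega\setminus\mathcal F)\le\sigma(\mathcal F)$. Edmonds' formula then provides a vector $\beta$ with

$$0\le\beta\le\sigma,\qquad\beta(\mathcal F)\le\rho(\mathcal F)\ \text{ for all }\mathcal F,\qquad\beta(\Omega)=\rho(\Omega). \tag{16}$$

### B. Symbols Held by Two Workers

We show that

$$\frac1{m(m-1)}\sum_{k\ne l}\iota(\mathcal C_k\cap\mathcal C_l)\le\frac{2\Gamma}\eta+\frac{\eta|\Omega|}{m-1}. \tag{17}$$

Put $G=\sum_k|\mathcal C_k|-m\rho(\Omega)=H(X)+(m-1)\Gamma$. By (15), $\sum_k\iota(\mathcal C_k)\le G$.

Let $\mathcal T$ contain each worker independently with probability $\theta_0=\eta/m$, and put $\mathcal C_{\mathcal T}=\bigcup_{l\in\mathcal T}\mathcal C_l$. The chain rule gives

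$$\iota(\mathcal C_k)\ge\iota(\mathcal C_k\cap\mathcal C_{\mathcal T})+H(X_k\mid V_{\mathcal C_{\mathcal T}}).$$

Summed over $k\notin\mathcal T$, the last term is at least $H(X\mid V_{\mathcal C_{\mathcal T}})=H(X)-\iota(\mathcal C_{\mathcal T})$.

By decodability and (16), $\rho(\mathcal C_{\mathcal T})\ge\beta(\bigcup_{l\in\mathcal T}\mathcal E_l)$. Each symbol belongs to this union with probability at least $\eta-\eta^2/2$. Thus $\mathbb E\iota(\mathcal C_{\mathcal T})\le\theta_0G+\eta^2|\Omega|/2$, and so

$$\begin{aligned}\mathbb E\sum_{k\notin\mathcal T}\iota(\mathcal C_k\cap\mathcal C_{\mathcal T})&\le(1-\theta_0)G-H(X)+\mathbb E\iota(\mathcal C_{\mathcal T})\\&\le(m-1)\Gamma+\eta^2|\Omega|/2.\end{aligned} \tag{18}$$

For a lower bound, fix $k\ne l$ and order the symbols of $\mathcal F=\mathcal C_k\cap\mathcal C_l$. Let $h_\omega\in[0,1]$ be the entropy of $V_\omega$ given $X$ and the earlier symbols of $\mathcal F$. Then $\sum_{\omega\in\mathcal F}(1-h_\omega)=\iota(\mathcal F)$. Since conditioning reduces entropy, every set $\mathcal F'$ satisfies

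$$\iota(\mathcal F\cup\mathcal F')-\iota(\mathcal F')\ge\sum_{\omega\in\mathcal F\setminus\mathcal F'}(1-h_\omega).$$

Build $\mathcal C_k\cap\mathcal C_{\mathcal T}$ by adding the workers of $\mathcal T$ in a fixed order. For $\omega\in\mathcal F$, the event $\mathcal T\cap\mathcal S_\omega=\{l\}$ has probability at least $\theta_0/2$. On that event, $k\notin\mathcal T$, and $\omega$ is new when $l$ is added.

Hence the left side of (18) is at least $\frac{\theta_0}2\sum_{k\ne l}\iota(\mathcal C_k\cap\mathcal C_l)$. This proves (17).

### C. A First Bound on $B_j$

Define

$$\Lambda_j=\binom mj^{-1}\sum_{|\mathcal I|=j}\rho(\mathcal E_{\mathcal I})-\rho(\Omega),$$

which is nonnegative by Shearer's inequality. Abbreviate $\mathcal E=\mathcal E_{\mathcal I}$. By (16),

$$\sigma(\mathcal E)-|\mathcal C_k\cap\mathcal E|\le[\sigma(\mathcal E)-\beta(\mathcal E)]+[\rho(\mathcal E)-\rho(\mathcal C_k\cap\mathcal E)],$$

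$$|\mathcal C_k\cap\mathcal C_l\cap\mathcal E|-\sigma(\mathcal E)\le[\rho(\mathcal E)-\beta(\mathcal E)]+\iota(\mathcal C_k\cap\mathcal C_l\cap\mathcal E).$$

All four terms on the right are nonnegative. Shearer's inequality also gives

$$\sum_k\sum_{\mathcal I\ni k}\rho(\mathcal C_k\cap\mathcal E_{\mathcal I})\ge\binom{m-1}{j-1}\sum_k\rho(\mathcal C_k)\ge j\binom mj\rho(\Omega),$$

$$\sum_{\mathcal I\ni k,l}\iota(\mathcal C_k\cap\mathcal C_l\cap\mathcal E_{\mathcal I})\le\binom{m-2}{j-2}\iota(\mathcal C_k\cap\mathcal C_l).$$

So the first part of $B_j$ is at most $j(\Gamma+\Lambda_j)$. The second part is at most $j(j-1)$ times the sum of $\Lambda_j$ and the left side of (17). Consequently,

$$B_j\le j^2\left(\Lambda_j+\frac{2\Gamma}\eta+\frac{\eta|\Omega|}{m-1}\right). \tag{19}$$

### D. Removing $\Lambda_j$

We reveal a random set of symbols to reduce the dependence among the others, in the spirit of the pinning lemma [14].

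Let $\mathcal U$ contain each worker independently with probability $x$. Keep the symbols with $\mathcal S_\omega\subseteq\mathcal U$, and condition on all others. Write $\rho_{\mathcal U}$ for the resulting conditional entropy function. A superscript $\mathcal U$ marks the other quantities of this subsystem. For $0\le i\le m$, define

$$e_i(x)=\binom mi^{-1}\sum_{|\mathcal I|=i}\mathbb E[\rho_{\mathcal U}(\mathcal E_{\mathcal I})\mid\mathcal I\subseteq\mathcal U]-\sigma(\Omega)x^{m-i}.$$

Each symbol is kept with probability $x^m$, and $\rho_{\mathcal U}(\mathcal E_{\mathcal I})=0$ unless $\mathcal I\subseteq\mathcal U$. Hence

$$\mathbb E\Gamma^{\mathcal U}=-e_0(x),\qquad\mathbb E\Lambda_i^{\mathcal U}=x^ie_i(x)-e_0(x)\ge0. \tag{20}$$

For $l\in\mathcal U\setminus\mathcal I$, the difference $\rho_{\mathcal U}(\mathcal E_{\mathcal I})-\rho_{\mathcal U\setminus\{l\}}(\mathcal E_{\mathcal I})$ is the conditional mutual information between $V_{\mathcal E_{\mathcal I}}$ and $V_{\mathcal E_l}$. It is therefore at least $\rho_{\mathcal U}(\mathcal E_{\mathcal I\cup\{l\}})$, with equality when $\mathcal I=\emptyset$. Differentiating in $x$ gives

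$$e_i'\ge(m-i)e_{i+1}\quad(i<m),\qquad e_0'=me_1. \tag{21}$$

Inequality (15) in the subsystem shows that $e_1\le0$. Thus $e_0(x)\ge e_0(1)=-\Gamma$. By (20), it follows that $e_i(x)\ge-x^{-i}\Gamma$.

Put $S(x)=\sum_{i<j}\binom mi(1-x)^ie_i(x)$ and $x_0=1-j/(2m)$. Then $S(1)=-\Gamma\le0$, and

$$S(x_0)\ge-\Gamma x_0^{-m}\ge-2^j\Gamma.$$

By (21), the derivative telescopes:

$$S'(x)\ge j\binom mj(1-x)^{j-1}e_j(x).$$

The factor multiplying $e_j$ has integral $\binom mj(j/(2m))^j\ge2^{-j}$ over $[x_0,1]$. So some $x\in[x_0,1]$ has $e_j(x)\le4^j\Gamma$. For this $x$,

$$x^{-m}\le2^j,\qquad\mathbb E\Gamma^{\mathcal U}\le\Gamma,\qquad\mathbb E\Lambda_j^{\mathcal U}\le(4^j+1)\Gamma.$$

The expressions inside the positive parts of $B_j$ are additive over symbols. Jensen's inequality therefore gives $x^mB_j\le\mathbb EB_j^{\mathcal U}$. Applying (19) to the subsystem, we obtain

$$B_j\le j^2\left(2^j(4^j+1)\Gamma+\frac{2^{j+1}\Gamma}\eta+\frac{\eta|\Omega|}{m-1}\right)\le32^j\left(\frac\Gamma\eta+\frac{\eta|\Omega|}{m-1}\right).$$

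This proves the lemma. ∎

## Appendix C: Proof of Lemma 5

Let $f$ and $g$ be the probability generating polynomials of $\xi$ and $\zeta$, and put $P=fg$.

A polynomial $h$ of degree at most $d$, with $h(1)=1$ and no zero in $|z|\le1/2$, satisfies $1/|h(0)|=\prod_i|1-1/z_i|\le3^d$. So the hypothesis implies that $P$ has a zero in $|z|\le1/2$.

We next use a standard minimum-modulus argument [16]. We have $P(1)=1$, and $|P|\le e^{4\lambda}$ on $|z-1|\le4$. List the zeros $z_1,\dots,z_n$ of $P$ in $|z-1|\le3$, with multiplicity. Write

$$P=P_0\prod_{i=1}^nb_i,\qquad b_i(z)=\frac{4(z-z_i)}{16-\overline{(z_i-1)}(z-1)}.$$

Each $b_i$ has modulus $1$ on $|z-1|=4$, so $|P_0|\le e^{4\lambda}$ inside that circle. Also $|P_0(1)|\ge(4/3)^n$, which gives $n\le14\lambda$.

The function $4\lambda-\ln|P_0|$ is nonnegative and harmonic on $|z-1|<3$. Harnack's inequality then gives $|P_0(z)|\ge e^{-16\lambda}$ for $|z|\le1$. In the same disc, $|b_i(z)|\ge|z-z_i|/6$.

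The mean of $\ln\big|R-|z_i|\big|$ over $R\in(1/2,1)$ is at least $-\ln(4e)$. Hence, for some such $R$,

$$|P(z)|\ge e^{-16\lambda}(24e)^{-14\lambda}\ge e^{-80\lambda}\qquad(|z|=R).$$

Let $u$ and $v$ count the zeros of $f$ and $P$ inside this circle. Then $1\le v\le14\lambda$, and the argument principle gives

$$u-\kappa v=\frac1{2\pi i}\oint_{|z|=R}\frac{z(f'g-\kappa P')}{P}\,\frac{dz}z .$$

The absolute values of the coefficients of the numerator sum to $\Delta$. Therefore $|u-\kappa v|\le e^{80\lambda}\Delta$. ∎

## Appendix D: Proof of Corollary 2

For part 1, the variable $Y$ in (1) satisfies $\mathbb E(Y-1)=(r-1)/K$ and $\mathbb E(Y-1)^2=(r-1)^2/K$. Since $Y\le r$,

$$\frac12-L_{\rm LMYA}=\mathbb E\left[\frac{Y-1}{4(r-1)}+\frac{(Y-1)^2}{4(r-1)(2r-1-Y)}\right]\le\frac1{2K}.$$

The projective-plane scheme of [1] has load $\frac12-\frac1{2K}$, which is therefore at most $L_{\rm LMYA}$.

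For part 2, note that $\kappa\in[1/3,1/2]$. The condition $K\ge r^{2+\gamma}$ gives $\mu\le2K^{-1/2}$ and $r\le(2/\mu)^{1/(1+\gamma)}$. Apply Theorem 2 with $\gamma/4$ in place of $\gamma$ and with $\varepsilon=\mu^{1-\gamma/4}$. For large $K$,

$$\varepsilon^{1-\gamma/4}\le\mu^{1-\gamma/2}<\frac1{4r-2}.$$

A fraction $u/v$ within this distance of $\kappa$ is not $1/2$. It therefore satisfies

$$\frac1{2v}\le\left|\frac uv-\frac12\right|<\frac1{2r-1},$$

so $v\ge r$. Hence $\delta(\varepsilon^{1-\gamma/4})\ge c\min\{r,\ln K\}$. Since $L_{\rm LMYA}\le L_0$, part 2 follows.

For part 3, apply Theorem 1 with $\varepsilon=\mu^{1-\gamma}$. Here $\delta(\varepsilon^{1+\gamma})\le\min\{2r-1,\ln K\}$, and Lemma 1 gives $L_0\le L_{\rm LMYA}+\mu$. ∎
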